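# The Cost of Karcher Mean Centering for Parametric Poisson Intensities with Compositional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $n$ Poisson trials is distorted by its own random time warping, the underlying intensity is defined only through a centering condition. Schluck, Wu and Srivastava center the square roots of the derivatives of the inverse warpings, and prove consistency without a rate. We determine what this centering permits when the intensity belongs to a smooth, positive, regular parametric family. The total intensity $\Lambda\ge1$ is known, and the log-derivatives of the warpings lie in a known, sufficiently large Hölder ball of order $r>0$.

For every such family, a polynomial rate is attainable if and only if $\Lambda\gtrsim\log n$, and the rate $n^{-1/2}$ if and only if $\Lambda\gtrsim n^{1/(8r)}$. When $\Lambda$ is at least a fixed power of $n$, we find the minimax risk up to constants. No finite set of correlation functions identifies the parameter. The same results hold when the square root is replaced by any power $p>0$ other than $1$. For $p=1$, which is Wasserstein centering, the rate is $n^{-1/2}$ for every $\Lambda\ge1$. Finally, we show that square-root centering fails to identify an intensity that vanishes on an interval.

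## 1 Introduction

Repeated event sequences, such as the spike trains of a neuron over many trials, often follow a common pattern on clocks that differ between trials. A natural model is a Poisson process with intensity $\Lambda f$, where $f$ is a density on $[0,1]$, observed after a random time warping $\gamma_i$ in trial $i$. Any positive density can be warped into any other. Hence $f$ has a meaning only once the warpings are required to average to the identity in some sense.

Two conventions have been studied. Panaretos and Zemel [12] require $\mathbb E\gamma_i^{-1}(t)=t$, which makes $f$ a Wasserstein barycenter. Schluck, Wu and Srivastava [17] require $\mathbb E\sqrt{(\gamma_i^{-1})'(t)}$ to be constant, which makes $f$ the Karcher mean for their phase distance $d_{ext}$. They show that a Karcher mean of kernel estimates is consistent when first $\Lambda$ and then $n$ tends to infinity.

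Minimax results are available for related problems. Bigot et al. [2] treat random shifts with a known law. For Wasserstein barycenters, Bigot et al. [3] cover dense sampling, and Peng et al. [13] prove non-identifiability for bounded sample sizes. The closest work is that of Bourarach, Heck and Patilea [5]. With $m$ draws from each of $n$ densities of smoothness $r$, they obtain the sharp Wasserstein rate $n^{-1/2}+m^{-(1+r)}+(m\log 2n)^{-(1+r)/2}$. Lee and Kennedy [9] find similar regimes for binomial mixtures. In all these results the target is infinite-dimensional.

We ask how far the theorem of [17] can be improved when $f$ is known up to finitely many parameters, so that the warpings are incidental parameters in the sense of [11]. We center the $p$-th power of $(\gamma_i^{-1})'$, which covers both conventions. For any regular family and a sufficiently large Hölder ball of warpings of order $r>0$, the minimax risks are as follows.

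| Expected events per trial | $p\neq1$, including $p=1/2$ [17] | $p=1$ [12] |
|---|---|---|
| $\Lambda\ge1$ fixed | $\log(1/\text{risk})\asymp\log n/\log\log n$ | $n^{-1/2}$ |
| $\log n\ll\Lambda=n^{o(1)}$ | $n^{-r/(2r+1)+o(1)}$ | $n^{-1/2}$ |
| $\Lambda\ge n^\tau$, $\tau>0$ fixed | $n^{-1/2}+\sup_{k\ge2}(n\Lambda^k)^{-kr/((2r+1)k-1)}$ | $n^{-1/2}$ |

Thus a parametric model removes every obstruction under Wasserstein centering. Under square-root centering with bounded $\Lambda$, not even one parameter can be estimated at a polynomial rate, however large $r$ is.

The main difficulty is the lower bound. In a parametric model the centering condition supplies one estimating equation for every $t\in[0,1]$, and an estimator may use any of them. Showing that a particular functional is hard to estimate is therefore not enough. Our main tool, Lemma 2, changes the mean of the transformed trial densities by an *exactly prescribed* function while preserving all correlation functions below a given order.

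Several ingredients are classical. Moment matching and unbiased estimation of polynomial approximations come from [10]; see also [6]. The term $k=2$ in the table is the replicated analogue of the rate for integral functionals in [1, 4]. Truncated multiscale U-statistics appear in [8, 15], and weighted truncations that avoid logarithmic losses appear in [18]. For $p=1$ our estimator is an L-moment estimator [7], as in [5]. Lemma 2 uses a local Calderón reproducing formula of the kind in [16].

Section 2 presents the model and the estimator, and Section 3 gives the minimax theory. Section 4 treats intensities with a gap, and Section 5 discusses the results. The supporting lemmas are proved in the Appendix.

## 2 Method

### 2.1 Time Warping and Centering

Let $\Gamma$ be the group of increasing $C^1$ diffeomorphisms of $[0,1]$, and let $\|\cdot\|$ be the $\mathbb L^2$ norm. For an integer $l$, put $|w|_l=\max_{j\le l}\sup|w^{(j)}|$. For non-integer $r$, let $|w|_r$ be the larger of $|w|_{\lfloor r\rfloor}$ and the Hölder constant of order $r-\lfloor r\rfloor$ of $w^{(\lfloor r\rfloor)}$. The distribution functions of $f$ and $g$ are $F$ and $G$.

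We observe independent point processes $S_1,\dots,S_n$ with
$$S_i\mid\gamma_i\sim PP(\Lambda g_i),\qquad g_i=(f\circ\gamma_i)\dot\gamma_i,\tag{1}$$
where the $\gamma_i\in\Gamma$ are i.i.d. with unknown law. Fix $p>0$. The centering condition is that, for some constant $\beta$,
$$\mathbb E\big[((\gamma_i^{-1})'(t))^p\big]=\beta\qquad\text{for all }t.\tag{2}$$
For $p=1/2$ this is the condition used in the consistency proof of [17].

For a positive continuous density $g$, define
$$\psi_g=((G^{-1})')^p=(g\circ G^{-1})^{-p}.$$
The map $g\mapsto\psi_g$ is a bijection onto the positive continuous functions with $\int\psi^{1/p}=1$. By the chain rule, it and its inverse preserve sets that are bounded in $C^r$ and bounded away from zero. Since $G_i^{-1}=\gamma_i^{-1}\circ F^{-1}$, condition (2) is equivalent to
$$\mathbb E\psi_{g_i}=\beta\psi_f.\tag{3}$$
When $p=1/2$, the phase distance of [17] is $d_{ext}(f,g)=\|\psi_f-\psi_g\|$.

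### 2.2 Parametric Intensities and Moment Equations

**Definition 1.** Let $\Theta\subset\mathbb R^d$ be a closed ball of positive radius centered at $0$. A family of densities $\{f_\theta:\theta\in\Theta\}$ is *regular* if $(\theta,t)\mapsto f_\theta(t)$ is positive and $C^\infty$ on $\Theta\times[0,1]$, the map $\theta\mapsto f_\theta$ is one-to-one, and the Fisher information is everywhere nonsingular.

Write $\psi_\theta=\psi_{f_\theta}$, $\tilde\psi_\theta=\psi_\theta/\int\psi_\theta$ and $M_l(\theta)=\int u^l\tilde\psi_\theta(u)\,du$.

**Lemma 1.** *For a regular family there are $l_0$ and $c>0$ such that $\sum_{l\le l_0}|M_l(\theta)-M_l(\theta')|\ge c|\theta-\theta'|$ on $\Theta$. Moreover, $d_{ext}(f_\theta,f_{\theta'})\asymp|\theta-\theta'|$.*

*Proof.* We have $(F_\theta^{-1})'=\tilde\psi_\theta^{1/p}/\int\tilde\psi_\theta^{1/p}$. Hence $\theta\mapsto\tilde\psi_\theta$ is one-to-one and has no vanishing directional derivative. The quotients $(\tilde\psi_\theta-\tilde\psi_{\theta'})/|\theta-\theta'|$ therefore have a compact closure in $\mathbb L^2$ that excludes $0$. Finitely many of the open sets $\{w:\int u^lw\ne0\}$ cover this closure, which gives the first claim. The same compactness argument for $\sqrt{(F_\theta^{-1})'}$ gives the second. ∎

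Define
$$\Phi_l(g)=\int_0^1u^l\psi_g(u)\,du=\int_0^1g(x)^{1-p}G(x)^l\,dx.$$
By (3), $\mathbb E\Phi_l(g_i)=M_l(\theta)\,\mathbb E\Phi_0(g_i)$. Given estimates $\hat\Phi_l$, let
$$\hat\theta\in\arg\min_{\vartheta\in\Theta}\sum_{l\le l_0}|\hat\Phi_l-M_l(\vartheta)\hat\Phi_0|.\tag{4}$$
Compare the criterion at $\hat\theta$ and at $\theta$, and apply Lemma 1. Provided $\mathbb E\Phi_0(g_i)$ is bounded away from zero, this gives
$$|\hat\theta-\theta|\le C\sum_{0\le l\le l_0}|\hat\Phi_l-\mathbb E\Phi_l(g_i)|.\tag{5}$$

### 2.3 Estimation Method

A *polynomial functional* $T$ is a finite sum of terms $\int\kappa\,g^{\otimes j}$ with bounded kernels $\kappa$. Let $\hat T(S)$ be obtained by replacing each term with $\Lambda^{-j}\sum\kappa(x_1,\dots,x_j)$, summed over ordered tuples of distinct events of $S$. Suppose that $S\sim PP(\Lambda g)$ and that $T(g+v)=\sum_j\int\kappa_j\,v^{\otimes j}$ for all bounded $v$. The variance formula for Poisson U-statistics [14] gives
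$$\mathbb E\hat T=T(g),\qquad \mathbb E\hat T^2\le\sum_{j\ge0}j!\,\Lambda^{-j}\int\kappa_j^2\,g^{\otimes j},\tag{6}$$
with equality for symmetric kernels.

For $p=1$, each $\Phi_l$ is a polynomial functional. For $p\ne1$ we approximate it. Under the assumptions of Section 3, every $g_i$ takes values in a known interval $[m_g,M_g]\subset(0,\infty)$. Let $P$ be the Taylor polynomial of degree $q$ of $z^{1-p}$ at $2M_g$.

Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of degree at most $\lfloor r\rfloor$ on the dyadic intervals of length $2^{-j}$, and put $\Delta_j=\Pi_j-\Pi_{j-1}$. Fix a level $J$. For a tuple $\mathbf j=(j_1,\dots,j_k)$ of integers greater than $J$, with $k\ge0$, set $|\mathbf j|=\sum j_i$ and
$$T_{l,\mathbf j}(g)=\int_0^1\frac{P^{(k)}(\Pi_Jg)}{k!}\,\prod_{i=1}^k(\Delta_{j_i}g)\;G^l\,dx.$$
Taylor's formula gives $\int P(g)G^l=\sum_{\mathbf j}T_{l,\mathbf j}(g)$.

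**Algorithm 1: Parametric Intensity Estimation.** Given $q$, $J$ and a finite set $\mathcal J$ of tuples:

1. Compute $\hat\Phi_l=n^{-1}\sum_{i=1}^n\sum_{\mathbf j\in\mathcal J}\hat T_{l,\mathbf j}(S_i)$ for $0\le l\le l_0$.
2. Compute $\hat\theta$ from (4).
3. Return the intensity $\Lambda f_{\hat\theta}$.

## 3 Asymptotic Theory on Minimax Risk

We first collect the assumptions.

1. The data follow (1), with $n\ge2$ and known $\Lambda\ge1$.
2. The density is $f=f_\theta$, for a given regular family.
3. The warpings satisfy (2).
4. Almost surely $|\log\dot\gamma_i|_r\le L$. Here $r\ge0$ and $L\ge L_0$ are given, and $L_0$ is a constant depending only on $p$, $r$ and the family.

A parameter together with a warping law satisfying these assumptions is an *admissible model*. Let
$$R(n,\Lambda)=\inf_{\hat\theta}\ \sup_{\text{admissible models}}\mathbb E|\hat\theta-\theta|.$$
Positive constants $c,C$ may change between occurrences and may depend on $p,r,L$ and the family. Constants $c_k,C_k$ may also depend on $k$. None depends on $n$ or $\Lambda$. Put
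$$B=\frac{\log n}{\log(e+\Lambda^{-1}\log n)},\qquad \epsilon_k=(n\Lambda^k)^{-\frac{kr}{(2r+1)k-1}}.$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold with $p\ne1$. In (a)–(c), let $r>0$.*

*(a) For all $n$ and $\Lambda$, $\ ce^{-CB}\le R(n,\Lambda)\le Ce^{-cB}$.*

*(b) If $\Lambda/\log n\to\infty$ and $\Lambda=n^{o(1)}$, then $R(n,\Lambda)=n^{-r/(2r+1)+o(1)}$.*

*(c) Fix $\tau>0$. For $\Lambda\ge n^\tau$, with constants depending also on $\tau$,*
$$R(n,\Lambda)\asymp n^{-1/2}+\sup_{k\ge2}\epsilon_k.$$
*Along any sequence $\Lambda=\Lambda_n\ge1$, we have $R=O(n^{-1/2})$ if and only if $\liminf\Lambda n^{-1/(8r)}>0$.*

*(d) If $r=0$, then $R(n,\Lambda)\ge c$ for all $n$ and $\Lambda$.*

By (a), a polynomial rate is possible exactly when $\liminf\Lambda/\log n>0$. The case $r=0$ corresponds to the derivative bounds assumed in [17]. Part (d) shows that, once these bounds are wide enough, no estimator is uniformly consistent. Every lower bound is proved with two hypotheses. By Lemma 1, it therefore also holds in $d_{ext}$ over any class of densities that contains a regular family.

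The correlation function of order $l$ of $S_i$ is $\Lambda^l\,\mathbb E[g_i(x_1)\cdots g_i(x_l)]$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold with $p\ne1$, and let $k\ge1$. For every $\theta$ with $|\theta|\le C^{-k}$, there are admissible models with parameters $0$ and $\theta$ whose correlation functions agree up to order $k$. Conversely, such agreement between admissible models with parameters $\theta,\theta'$ implies $|\theta-\theta'|\le Ce^{-ck}$.*

**Theorem 3.** *Suppose that Assumptions 1–4 hold with $p=1$. Then $R(n,\Lambda)\asymp n^{-1/2}$ for all $\Lambda\ge1$. The upper bound does not need Assumption 4.*

### 3.1 Lower Bounds in Theorem 1

We use two facts. First, suppose that a random density $g$ is bounded away from zero and bounded in $C^r$, by constants depending only on $p$, $r$ and the family. If $\mathbb E\psi_g$ is proportional to $\psi_\theta$, then $\gamma=F_\theta^{-1}\circ G$ gives an admissible model. This follows from (3) and the identity $\log\dot\gamma=\log g+p^{-1}\log\psi_\theta\circ G$, and it is the only place where $L_0$ enters.

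Second, suppose that admissible models with parameters $0$ and $\theta$ give data laws with squared Hellinger distance $H^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le1/4$. Their total variation distance is then at most $1/2$, so $R\ge|\theta|/4$.

**The bound $R\ge cn^{-1/2}$, for every $p>0$.** For a small constant $c_0$, the functions $\psi_0\pm c_0(\psi_\theta-\psi_0)/|\theta|$ are uniformly positive and smooth. Write them as $N_\pm\psi_{g_\pm}$, where $N_\pm\asymp1$. Giving $g_\pm$ probabilities proportional to $N_\pm$ yields parameter $0$. Probabilities proportional to $N_\pm(1\pm|\theta|/c_0)$ yield parameter $\theta$. Even if the $g_i$ are observed, $H^2\le Cn|\theta|^2$ for $|\theta|\le c_0/2$. Take $|\theta|=cn^{-1/2}$.

**Parts (b), (c) and (d).** Let $k\ge2$ and $1/h\in\mathbb N$. Lemma 3 in Appendix A provides admissible models with parameters $0$ and $\theta$ such that
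$$H^2\le\frac nh\sum_{l\ge k}\frac{(\Lambda h^{2r+1})^l}{l!}.\tag{7}$$
We may take $|\theta|=c_kh^{kr}$ or, when $h=1$, $|\theta|=C^{-k}$.

Choose the largest such $h$ with $n\Lambda^kh^{(2r+1)k-1}\le1/12$. Then $\Lambda h^{2r+1}\le1$, and the right side of (7) is at most $e/12<1/4$. Therefore
$$R(n,\Lambda)\ge c_k\epsilon_k\qquad\text{for all }n,\Lambda\text{ and }k\ge2.\tag{8}$$
For $r=0$ this is (d). For (b), let $n\to\infty$ and then $k\to\infty$. For (c), we have $\epsilon_k\le\Lambda^{-kr/(2r+1)}\le n^{-1/2}$ once $k$ exceeds a constant depending on $\tau$ and $r$. So only finitely many of the constants $c_k$ are needed.

**Part (a).** If $\Lambda\ge\log n$, then $B\asymp\log n$ and the bound $cn^{-1/2}$ suffices. Otherwise put $y=\Lambda^{-1}\log n>1$, $h=1$ and $k=\lceil C_1B\rceil$. For a large constant $C_1\ge6$, we have $k\ge2$ and
$$\frac{k}{e\Lambda}\ge\frac{C_1y}{e\log(e+y)}\ge2(e+y)^{1/2}.$$
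By (7), $H^2\le n\sum_{l\ge k}(e\Lambda/k)^l\le n^{1-C_1/2}\le1/4$. Hence $R\ge C^{-k}/4$, as required. ∎

### 3.2 Upper Bounds in Theorem 1

For $A\subset\{1,\dots,k\}$, let $\mathbf j_A$ be the corresponding subtuple of $\mathbf j$. With the conventions $\max\mathbf j_\emptyset=0$ and $0^0=1$, put
$$\sigma(\mathbf j,A)=\Big(\frac{|A|}{\Lambda}\Big)^{|A|/2}2^{(|\mathbf j_A|-\max\mathbf j_A)/2-r(|\mathbf j|-|\mathbf j_A|)},\qquad \Xi=\sum_{i=0}^{q+l_0}\Big(\frac{Ci2^J}{\Lambda}\Big)^{i/2}.$$
Lemma 4 in Appendix B shows that, for $J$ above a constant, Algorithm 1 satisfies
$$\mathbb E|\hat\theta-\theta|\le Ce^{-cq}+\sum_{\mathbf j\notin\mathcal J}C^{k+1}2^{-r|\mathbf j|}+\frac{\Xi}{\sqrt n}\sum_{\mathbf j\in\mathcal J}C^{k+1}\max_A\sigma(\mathbf j,A).\tag{9}$$
Here $k$ is the length of $\mathbf j$. Since $\Theta$ is bounded, we may assume that $n$ is large.

**Parts (a) and (b).** Given $0<\delta<r$, fix $J$ so large that
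$$\sum_{\mathbf j}C^k2^{-\delta|\mathbf j|}=\sum_{k\ge0}\Big(C\sum_{j>J}2^{-\delta j}\Big)^k\le2.$$
Take $\mathcal J=\{\mathbf j:|\mathbf j|\le Q\}$, and take $q\le C(Q+1)$ with $e^{-cq}\le2^{-rQ}$. Tuples in $\mathcal J$ have $k\le Q$, so (9) gives
$$R\le C2^{-(r-\delta)Q}+Cn^{-1/2}\,\Xi\,\max(1,Q/\Lambda)^{Q/2}\,2^{(1/2+\delta)Q}.$$

For (b), take $Q=\log_2n/(2r+1)$. Eventually $\Xi\le2$ and $Q\le\Lambda$. Thus $R\le Cn^{-(r-\delta)/(2r+1)}$, and $\delta$ is arbitrary.

For (a), take $\delta=r/2$ and $Q=c_1B$ with $c_1\le1$. The factor multiplying $n^{-1/2}$ is at most
$$\exp\{C(Q+1)\log(e+Q/\Lambda)\}\le n^{Cc_1}(e+\log n)^C.$$
This is $O(n^{1/4})$ for small $c_1$. Since $B\le\log n$, we obtain $R\le Ce^{-cB}$.

**Part (c).** Define $\epsilon$ and $Q$ by $\epsilon=\max\{n^{-1/2},\sup_{k\ge2}\epsilon_k\}=2^{-rQ}$. Then $Q\le\log_2n/(2r)$, $n\epsilon^2\ge1$, and
$$\Lambda^{-k}2^{(1-1/k)Q}\le n\epsilon^2\qquad(k\ge1).\tag{10}$$
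Take $J=\lceil(\tau/2)\log_2n\rceil$, and take $q\asymp\log n$ with $e^{-cq}\le1/n$. Then $\Xi\le2$ for large $n$. Fix $k_0$ so that tuples longer than $k_0$ contribute $O(1/n)$ to the first sum in (9). This is possible because the tuples of length $k$ contribute at most $C(C2^{-rJ})^k$.

Define the imbalance of a nonempty tuple as $b=k\max\mathbf j-|\mathbf j|\ge0$. At most $(1+b)^k$ tuples share given values of $k$, $|\mathbf j|$ and $b$. For a small constant $\delta\le1/(2k_0)$, let $\mathcal J$ consist of the empty tuple and all tuples with
$$1\le k\le k_0,\qquad|\mathbf j|\le Q+\delta b.$$
The omitted tuples of length at most $k_0$ contribute at most
$$C\sum_{b\ge0}(1+b)^{k_0}2^{-r(Q+\delta b)}\le C\epsilon.$$

Since $b\le k_0|\mathbf j|$, every retained tuple has $|\mathbf j|\le(1+2\delta k_0)Q$. In particular, $\mathcal J$ has $O(\log^{k_0}n)$ elements. It remains to show that the sum of all $\sigma(\mathbf j,A)$ over $\mathcal J$ is $O(\sqrt n\,\epsilon)$. The empty tuple contributes $1$, and there are three other cases.

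- *$A$ is the full set and $k\ge2$.* Here $|\mathbf j|-\max\mathbf j=(1-1/k)|\mathbf j|-b/k$. Summing first over $|\mathbf j|$, and then using (10), bounds the contribution by
$$C\Lambda^{-k/2}2^{(1-1/k)Q/2}\sum_{b\ge0}(1+b)^k2^{-b/(4k)}\le C\sqrt n\,\epsilon.$$
- *$A$ is the full set and $k=1$.* Each term is $\Lambda^{-1/2}\le n^{-\tau/2}$.
- *$A$ is a proper subset.* Then $|\mathbf j|-|\mathbf j_A|\ge J$. If $A\neq\emptyset$, then also $|\mathbf j_A|-\max\mathbf j_A\le(1-1/|A|)|\mathbf j|$. By (10), each term is at most $C\sqrt n\,\epsilon\,2^{\delta k_0Q-rJ}$. For small $\delta$ this is at most $C\sqrt n\,\epsilon\,n^{-r\tau/4}$.

In the last two cases, the negative power of $n$ absorbs the number of terms. Hence $R\le C\epsilon$.

Finally, $\epsilon_k\le n^{-1/2}$ is equivalent to $\Lambda\ge n^{(k-1)/(2rk^2)}$. This exponent is $1/(8r)$ for $k=2$ and at most $1/(9r)$ for $k\ge3$. Together with (8) for $k=2$, this gives the root-$n$ threshold. ∎

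### 3.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The first claim is Lemma 3 with $h=1$ and $k+1$ in place of $k$.

For the converse, we may assume $k>l_0$. Take $q=k-l_0$. For $l\le l_0$, the quantity $\mathbb E\int P(g_i)G_i^l$ is determined by the correlation functions of order at most $k$. Also $|P(z)-z^{1-p}|\le Ce^{-cq}$ on $[m_g,M_g]$. The values of $\mathbb E\Phi_l(g_i)$ in the two models therefore differ by at most $Ce^{-ck}$. Apply (5) in the first model, taking as $\hat\Phi_l$ the values from the second. ∎

*Proof of Theorem 3.* The lower bound was proved in Section 3.1. For $p=1$ we have $\Phi_0=1$ and
$$\Phi_l(g)=\int\big(1-\max_ix_i\big)\,g^{\otimes l}\qquad(l\ge1).$$
The kernels in (6) are bounded by $2^l$ for every density $g$. The averages of the corresponding U-statistics thus have variance at most $C/n$, and (5) completes the proof. ∎

## 4 Nonnegative Intensity Functions

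Section 4 of [17] allows $f$ to vanish on finitely many intervals. It uses the distance
$$D(f,g)=\inf\{\|1-\sqrt{\dot\gamma}\|:\ f=(g\circ\gamma)\dot\gamma\},$$
and states without proof that consistency extends to this case. The following example shows that the extension needs a further assumption on the warpings.

**Proposition 1.** *Let $p=1/2$, and let $f$ be a continuous density that vanishes on an interval $I$. There are a law on two smooth warpings satisfying (2) and a density $g$ with $D(f,g)>0$ such that, for all $n$ and $\Lambda$, the data have the same law as under density $g$ with no warping.*

*Proof.* Take a smooth $v\ne0$ supported in the interior of $I$, with $\int v=0$ and $|v|_0\le1/2$. Put
$$\beta=(1+\|v\|^2)^{-1/2}<1,\qquad T_\pm(t)=\beta^2\int_0^t(1\pm v)^2.$$
Then $T_\pm\in\Gamma$, and choosing $\gamma_i=T_\pm^{-1}$ with equal probabilities satisfies (2).

Outside $I$, the maps $T_+$ and $T_-$ coincide and have slope $\beta^2$. They therefore push $f$ forward to the same density $g$, and $S_i\sim PP(\Lambda g)$. Any $\gamma$ with $F=G\circ\gamma$ agrees with $T_\pm$ on $\{f>0\}$. Hence $D(f,g)\ge(1-\beta)\,|\{f>0\}|^{1/2}>0$. ∎

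No estimator can be consistent in $D$ under both models.

## 5 Discussion

The centering condition determines how much can be learned from sparse trials. Among all powers $p>0$, only Wasserstein centering allows a regular parametric intensity to be estimated at a polynomial rate with bounded $\Lambda$. The reason is that $\int g^{1-p}G^l$ is a polynomial in $g$ only for $p=1$. Lemma 2 shows that for other powers the full continuum of estimating equations offers no way around this.

As an illustration, take $r=1$ and $\Lambda=n^\tau$. The optimal exponent is $1/2$ for $\tau\ge1/8$. It is $2(1+2\tau)/5$ on $[1/13,1/8]$ and $3(1+3\tau)/8$ on $[1/29,1/13]$. It then passes through infinitely many further linear pieces and tends to $1/3$ as $\tau\downarrow0$.

Some questions remain. The constants in the exponents of Theorem 1(a) are not matched, and part (b) leaves a factor $n^{o(1)}$. The lower bounds require $L\ge L_0$, and Algorithm 1 uses $\Lambda$, $r$ and $L$. We have not treated centering by the intrinsic phase distance of [17].

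## Appendix

### A. Construction of the Indistinguishable Models

Throughout this appendix $p\ne1$, $s=\lfloor r\rfloor+1$ and $m=s+3$. Let $\mathcal G_a$ be the set of densities with $|g-1|_s\le a$. A finite signed measure $\nu$ on $\mathcal G_a$ is *$k$-null* if
$$\int g(x_1)\cdots g(x_l)\,d\nu(g)=0\qquad\text{for all }0\le l<k\text{ and all }x_1,\dots,x_l.$$
We write $|\nu|$ for its total variation norm.

**Lemma 2.** *Let $k\ge2$, $0<a\le1/2$ and $\zeta\in C^\infty[0,1]$. There is a $k$-null measure $\nu$ on $\mathcal G_a$ with*
$$\int\psi_g\,d\nu(g)=\zeta,\qquad|\nu|\le\min\big\{C_ka^{-k}|\zeta|_{m+k},\ (C/a)^{4k}|\zeta|_m\big\}.$$
*If $\zeta$ vanishes on $[0,1/8]$, then $\nu$ is carried by densities equal to $1$ near $0$. The analogous statement holds simultaneously for $[7/8,1]$ and the endpoint $1$.*

*Proof.* Say that a function *costs at most $x$* if it equals $\int\psi_g\,d\nu$ for a $k$-null $\nu$ on $\mathcal G_a$ with $|\nu|\le x$. Costs are homogeneous and subadditive. Fix a small constant $\eta>0$, depending only on $p$ and $r$, and put $t=\eta a/k$ and $\rho=e^t$. In particular $\rho^k\le4/3$. We write $\Omega$ for any quantity bounded both by $C_k$ and by $(C/a)^k$.

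For a center $x_0\in[0,1]$, define operators on functions on $[0,1]$ by
$$Vw(u)=\rho^{-p}\,w\Big(x_0+\frac{u-x_0}{\rho}\Big),\qquad W=\prod_{j=1}^{k-1}(\mathrm{Id}-\rho^{-j}V).$$
Since $p>0$ and $p\ne1$, we have $|p-2+j|\ge cj$ for all $j\ge1$. Using $k!\ge(k/e)^k$, we get
$$\prod_{j=1}^{k-1}(1-\rho^{-p-j})\ge(ca)^{k-1},\qquad\prod_{j=1}^{k-1}|1-\rho^{2-p-j}|\ge(ca)^{k-1}.\tag{11}$$
We have $|Vw|_l\le\rho^{-p}|w|_l$ for every $l$, so each factor of $W$ is invertible by a Neumann series. Also $|w-\rho^{-j}Vw|_l\le C_ka|w|_{l+1}$ for $0\le j<k$ and $l\le m+k$. Consequently
$$|W^{-1}w|_l\le(C/a)^{k-1}|w|_l,\qquad|Ww|_m\le\min\{2^k|w|_m,\ C_ka^{k-1}|w|_{m+k}\}.\tag{12}$$

**Step 1: dilations.** Let either $I=[0,1/2]$ with $x_0=0$, or $I=[1/32,31/32]$ with $x_0\in I$. We claim that if $w$ is smooth, supported in $I$, and has $\int w=0$, then
$$Ww\ \text{ costs at most }\ C2^k|w|_s/a.\tag{13}$$

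By scaling, assume $|w|_s=\eta a$. Fix a smooth $\chi\ge0$ supported in $[1/4,3/8]$ with $\int\chi=1$. There are numbers $e_\pm=O(\eta a)$ such that $\psi_\pm=1\pm w+e_\pm\chi$ satisfy $\int\psi_\pm^{1/p}=1$. Since $\int\psi_\pm=1+e_\pm$, the strict Jensen inequality shows that both $e_\pm$ have the sign of $p-1$. With $\alpha=e_-/(e_++e_-)\in(0,1)$,
$$w=\alpha(\psi_+-1)-(1-\alpha)(\psi_--1).$$
It therefore suffices to prove the cost bound $C2^k$ when $w=\psi_g-1$ is supported in $I$ and $|g-1|_s\le C\eta a$. In that case $G$ maps $I$ onto itself and is the identity elsewhere.

Let $\chi_I$ be a smooth cutoff that equals $1$ on $I$ and vanishes near those endpoints of $[0,1]$ that are not in $I$. For $1\le z\le\rho^k$, put
$$\phi_z(x)=x+(z-1)(x-x_0)\chi_I(x),\qquad g_z=(\phi_z\circ G)'.$$
For small $\eta$, both $\dot\phi_z$ and $g_z$ belong to $\mathcal G_a$. Because $\phi_z$ is affine with slope $z$ on $I$,
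$$g_z=\dot\phi_z+z(g-1),\qquad\psi_{g_z}(u)-\psi_{\dot\phi_z}(u)=z^{-p}\,w\Big(x_0+\frac{u-x_0}{z}\Big).\tag{14}$$

Write $\prod_{j=1}^{k-1}(1-\rho^{-j}X)=\sum_i\alpha_iX^i$, so that $\sum|\alpha_i|\le2^k$. With $z_i=\rho^i$, set
$$\nu=\sum_i\alpha_i\big(\delta_{g_{z_i}}-\delta_{\dot\phi_{z_i}}\big).$$
The second identity in (14) gives $\int\psi\,d\nu=Ww$. By the first identity, $\prod_{j\le l}g_z(x_j)-\prod_{j\le l}\dot\phi_z(x_j)$ is a polynomial in $z$ of degree at most $l$ with no constant term. Since $\sum_i\alpha_iz_i^j=0$ for $1\le j<k$, the measure $\nu$ is $k$-null. This proves (13).

**Step 2: the endpoints.** Take $x_0=0$. Let $\chi_0$ be smooth, equal to $1$ on $[0,1/4]$, and supported in $[0,3/8]$. Put
$$w=\chi_0W^{-1}\zeta-\chi\int\chi_0W^{-1}\zeta .$$
The value $Ww(u)$ depends only on the restriction of $w$ to $[0,u]$. Hence $Ww=\zeta$ on $[0,1/4]$. Also $Ww=0$ on $[1/2,1]$. By (12) and (13), $Ww$ costs at most $(C/a)^k|\zeta|_s$.

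Subtract $Ww$ from $\zeta$, and apply the reflected construction at $1$. Skip an endpoint if $\zeta$ already vanishes on the adjacent eighth of the interval. The remainder $\zeta_1$ is supported in $[1/8,7/8]$, and (12) gives
$$|\zeta_1|_m\le\min\{C_k|\zeta|_{m+k},\ (C/a)^k|\zeta|_m\}.\tag{15}$$

**Step 3: the integral.** Let $0\le\varphi\le1$ be smooth on $\mathbb R$, supported in $[0,1]$, and equal to $1$ on some interval. The function $b(x)=4\varphi(16x-4)-\varphi(4x-2)$ has integral zero and is supported in $[1/4,3/4]$. Consider the finite difference
$$U=\sum_{i=0}^k(-1)^{k-i}\binom ki\psi_{1+itb}.$$
It costs at most $2^k$ and is supported in $[1/4,3/4]$. Since $(z,u)\mapsto\psi_{1+zb}(u)$ is smooth, $|U|_m\le\min\{C2^k,C_ka^k\}$.

Recall that $\int\psi_g=\int g^{1-p}$. The mean value theorem for finite differences gives $\xi\in[0,\eta a]$ with
$$\int U=\frac{t^kk!}{4}\binom{1-p}{k}\int\varphi^k\Big[4^{k-1}(1+4\xi\varphi)^{1-p-k}+(-1)^k(1-\xi\varphi)^{1-p-k}\Big].$$
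For small $\eta$, the bracket is at least $3^{k-1}-2^{k-1}\ge1$ for every $k\ge2$. Moreover $\big|\binom{1-p}{k}\big|=\prod_{j=1}^k|p-2+j|/j\ge c^k$. Thus $|\int U|\ge(ca)^k$.

Subtract $(\int\zeta_1/\int U)\,U$ from $\zeta_1$, at cost at most $(C/a)^k|\zeta_1|_0$. The remainder $\zeta_2$ has integral zero and satisfies $|\zeta_2|_m\le\Omega|\zeta_1|_m$. So $\zeta_2=Z'$ for a smooth $Z$ supported in $[1/8,7/8]$.

**Step 4: the interior.** Fix a smooth $v$ supported in $[-1/32,1/32]$, with $\int v=1$ and $\int x^lv=0$ for $1\le l<m$. Let $V$ act on functions on $\mathbb R$ with center $0$, and set
$$\omega=\prod_{j=1}^{k-1}(1-\rho^{2-p-j}),\qquad K=\omega^{-1}\prod_{j=1}^{k-1}(\mathrm{Id}-\rho^{1-j}V)\,v.$$
Then $K'=\omega^{-1}Wv'$. The kernel $K$ has integral $1$, has the same vanishing moments as $v$, and is supported in $[-1/24,1/24]$. By (11) and the estimates preceding (12), $|K|_0\le\Omega$.

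Put $K_i(x)=2^iK(2^ix)$ for $i\ge0$, and $K_{-1}=0$. Dilations commute, so (11) and (13) show that, for $x_0\in[1/12,11/12]$,
$$K_i'(\cdot-x_0)\ \text{ costs at most }\ (C/a)^k2^{i(s+2)}.$$
The atoms and weights of the representing measures depend continuously on $x_0$.

The functions $Z_i=(K_i-K_{i-1})*Z$ are supported in $[1/12,11/12]$. Taylor's formula gives $|Z_i|_0\le\Omega2^{-im}|\zeta_2|_m$. By telescoping,
$$\zeta_2=\lim_{i\to\infty}K_i*K_i*Z'=\sum_{i\ge0}\int(K_i+K_{i-1})'(\cdot-x_0)\,Z_i(x_0)\,dx_0.$$
Integrate and sum the representing measures accordingly. Since $m=s+3$, the series converges in total variation, and $\zeta_2$ costs at most $(C/a)^k\Omega|\zeta_2|_m$.

Altogether, $\zeta$ costs at most $(C/a)^k(|\zeta|_m+\Omega^2|\zeta_1|_m)$. Both bounds in the lemma now follow from (15). Densities differing from $1$ near an endpoint arise only in Step 2 at that endpoint, which proves the last assertion. ∎

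**Lemma 3.** *Let $k\ge2$, $1/h\in\mathbb N$ and $\theta\in\Theta$. Suppose that either $|\theta|\le c_kh^{kr}$, or $h=1$ and $|\theta|\le C^{-k}$. Then there are admissible models with parameters $0$ and $\theta$ that satisfy (7). If $h=1$, their correlation functions of order less than $k$ coincide.*

*Proof.* Fix $\kappa>0$ with $2^p\kappa\le\min\psi_0/2$, and put $\zeta=2(\psi_\theta-\psi_0)/\kappa$. Then $|\zeta|_l\le C_l|\theta|$ for every $l$.

**Localization.** Take a smooth $\varphi$ supported in $[-3/4,3/4]$ with $\sum_{j\in\mathbb Z}\varphi(x-j)=1$. For $0\le j\le1/h$, define the cell $I_j=[(j-1)h,(j+1)h]\cap[0,1]$. The even cells tile $[0,1]$, and so do the odd cells. Each tiling has at most $1/h$ cells.

Let $\zeta_j$ be the function $\zeta(x)\varphi(x/h-j)$, transferred affinely from $I_j$ to $[0,1]$. Then $|\zeta_j|_l\le C_l|\theta|$. At each end of $I_j$ that is interior to $[0,1]$, the function $\zeta_j$ vanishes on the corresponding eighth.

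Apply Lemma 2 to $\zeta_j$ with $a=h^r/2$. Under either hypothesis on $\theta$, we obtain $k$-null measures with $|\nu_j|\le1$. Their positive and negative parts $\nu_j^\pm$ have equal mass. Hence
$$\mu_j^\pm=\nu_j^\pm+(1-|\nu_j|/2)\,\delta_1$$
are probability measures, each with mass at least $1/2$ on the uniform density.

Define $\mu^\pm$ as follows. Choose a parity by a fair coin. For each cell of that parity, independently draw a density from $\mu_j^\pm$ and compose it with the increasing affine map $I_j\to[0,1]$. The pieces join to form a $C^s$ density $g$ with $|(g-1)^{(l)}|\le h^{r-l}/2$ for $l\le s$. Thus $g\ge1/2$ and $|g|_r\le2$.

The function $G$ fixes the cell endpoints, so $\psi_g$ is assembled cell by cell in the same way. Therefore
$$\kappa\int\psi_g\,d(\mu^+-\mu^-)=\kappa\zeta/2=\psi_\theta-\psi_0.$$

**Centering.** By the choice of $\kappa$, the function $\psi_0-\kappa\int\psi_g\,d\mu^-$ lies between $\psi_0/2$ and $\psi_0$. It is also bounded in $C^r$. Write it as $N\psi_{g^*}$, with $N\in[1/2,1]$. Under the two laws
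$$\frac{N\delta_{g^*}+\kappa\mu^-}{N+\kappa},\qquad\frac{N\delta_{g^*}+\kappa\mu^+}{N+\kappa},$$
the means of $\psi_g$ are $\psi_0/(N+\kappa)$ and $\psi_\theta/(N+\kappa)$. All the bounds on the densities are independent of $k$ and $h$, so both models are admissible. If $h=1$, the difference of the two laws is a multiple of $\nu_0+\nu_1$, which is $k$-null.

**Hellinger distance.** On a cell $I_j$, use the Poisson process of constant intensity $\Lambda$ as the reference law, with expectation $\mathbb E_1$. The likelihood ratios $\mathcal L_g,\mathcal L_{\tilde g}$ of two transferred densities satisfy
$$\mathbb E_1\mathcal L_g\mathcal L_{\tilde g}=\exp\big(\Lambda|I_j|\langle g-1,\tilde g-1\rangle\big).$$
The mixtures $\int\mathcal L_g\,d\mu_j^\pm$ are both at least $1/2$. Their squared Hellinger distance is therefore at most
$$\mathbb E_1\Big(\int\mathcal L_g\,d\nu_j\Big)^2=\sum_{l\ge0}\frac{(\Lambda|I_j|)^l}{l!}\iint\langle g-1,\tilde g-1\rangle^l\,d\nu_j\,d\nu_j\le\sum_{l\ge k}\frac{(2\Lambda ha^2)^l}{l!}.$$
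The terms with $l<k$ vanish because $\nu_j$ is $k$-null. Squared Hellinger distance is subadditive over products and jointly convex. Applying these properties to the cells, the mixtures and the $n$ trials gives (7). ∎

### B. Risk of Algorithm 1

**Lemma 4.** *Suppose that Assumptions 1–4 hold with $r>0$. For all $J$ above a constant, (9) holds with constants independent of $q$, $J$ and $\mathcal J$.*

*Proof.* The trial densities satisfy $m_g\le g\le M_g$ and $|g|_r\le C$. Hence $|g-\Pi_jg|_0$ and $|\Delta_jg|_0$ are at most $C2^{-jr}$. For $J$ above a constant, $\Pi_Jg$ takes values in $[m_g/2,2M_g]$. The kernels of $\Pi_j$ and $\Delta_j$ are bounded by $C2^j$. They vanish unless both arguments lie in the same dyadic interval of length $2^{1-j}$.

On the complex disc $|z-2M_g|\le2M_g-m_g/4$ we have $|P(z)-z^{1-p}|\le Ce^{-cq}$. Cauchy's estimates then give $|P^{(k)}|/k!\le C^{k+1}$ on $[m_g/2,2M_g]$, uniformly in $q$. So $|T_{l,\mathbf j}(g)|\le C^{k+1}2^{-r|\mathbf j|}$, and the bias of $\hat\Phi_l$ is bounded by the first two terms of (9).

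For the variance, expand $T_{l,\mathbf j}(g+v)$ in $v$. Each term has the form
$$\int_0^1\alpha(x)\prod_{u\in A}\Delta_{j_u}v(x)\;(\Pi_Jv(x))^{i_1}\Big(\int_0^xv\Big)^{i_2}dx,$$
where $A\subset\{1,\dots,k\}$, $i=i_1+i_2\le q+l_0$, $i_2\le l_0$, and
$$|\alpha|_0\le C^{k+i+1}2^{-r(|\mathbf j|-|\mathbf j_A|)}.$$

The kernel of this term has $|A|+i$ arguments and is itself an integral over $x$. For fixed arguments, its integrand vanishes outside a set of length $2^{1-\max\mathbf j_A}$. Apply Cauchy–Schwarz in $x$ and then integrate over the arguments. The squared norm of the kernel in $\mathbb L^2(g^{\otimes(|A|+i)})$ is at most
$$C^{k+i+1}\,|\alpha|_0^2\;2^{|\mathbf j_A|-\max\mathbf j_A}\;2^{Ji}.$$

Insert these bounds into (6), and use the triangle inequality and $(|A|+i)!\le2^{k+i}|A|^{|A|}i^i$. This gives
$$\big(\mathbb E[\hat T_{l,\mathbf j}^2\mid g]\big)^{1/2}\le C^{k+1}\,\Xi\,\max_A\sigma(\mathbf j,A).$$
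The bound is uniform in $g$, so it also holds unconditionally. Since the trials are independent, the standard deviation of $\hat\Phi_l$ is at most the last term of (9). Inequality (5) completes the proof. ∎
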